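\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title[A short proof of total controllability]{A short proof of total
controllability for nonlocal semilinear functional evolution equations with
non-instantaneous impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, non-instantaneous impulse, functional
evolution equation, nonlocal condition, Banach fixed point theorem}
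\subjclass[2020]{93B05, 34K35, 34K45, 47H10}

\begin{abstract}
We give a short proof of the theorem of Kumar, Singh, Arora and Dabas on total
controllability of a semilinear evolution equation in a Hilbert space with
finite delay, a nonlocal condition and non-instantaneous impulses. We work only
with paths that already pass through the prescribed targets. On these paths the
impulses are known functions of time, so they need no estimate. The proof
requires boundedly invertible Gramians on the intervals between impulses, and
sufficiently small Lipschitz constants for the nonlinearity and the nonlocal
term. It does not use the boundedness hypotheses of the original theorem, and it
requires of the impulses only continuity in time. We also treat an
integro-differential equation and give an example.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Some interventions in an evolution process, such as the infusion of a drug,
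begin suddenly and then act for a period of time. Hern\'andez and O'Regan
\cite{HO} modelled them by non-instantaneous impulses. We use the form of the
impulse law due to Fe\v{c}kan and Wang \cite{FW}, in which the state during an
impulse is determined by the state at its onset. Such models may also involve a
delay, and a nonlocal initial condition in the sense of Byszewski \cite{By}.

A classical way to control a semilinear system is to steer its linear part with
the Gramian \cite{CZ} and to solve the resulting equation by a fixed point
theorem; see \cite{QC} and the survey \cite{BD}. In \cite{CGGL}, Cabada et al.\
used Rothe's theorem to prove exact controllability in the presence of
non-instantaneous impulses, under sublinear growth conditions. Zouhair and Leiva
\cite[Theorem 4.1]{ZL} treated a suspension bridge model with instantaneous
impulses, delay and nonlocal conditions by a single contraction, whose constant
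involves the Lipschitz constants of the impulses. Total controllability asks for
a prescribed state at the end of every interval of evolution. Chalishajar and
Kumar \cite{CK} studied it for second order equations. In \cite{KSAD}, Kumar,
Singh, Arora and Dabas established it, under Lipschitz, boundedness, Gramian and
smallness conditions, for the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(\theta)&=Ax(\theta)+Bu(\theta)+\eta(\theta,x_\theta),
  &&\theta\in(\lambda_j,\theta_{j+1}),\ j=0,\dots,n,\\
x(\theta)&=\nu_j(\theta,x(\theta_j^-)),
  &&\theta\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
x(\theta)&=\phi(\theta), &&\theta\in[-\beta,0),\\
x(0)&=\phi(0)+\nu(x).
\end{aligned}
\right.
\end{equation}
Here $A$ generates a $C_0$-semigroup $\T$ on a Hilbert space $\X$, the control
$u$ takes values in a Hilbert space $\U$, and $B:\U\to\X$ is bounded and linear.
The delay is $\beta>0$, the history is $x_\theta(s)=x(\theta+s)$ for
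$-\beta\le s\le0$, and
$0=\lambda_0<\theta_1<\lambda_1<\dots<\theta_n<\lambda_n<\theta_{n+1}=b$.

The proof in \cite{KSAD} bounds the feedback control, constructs an invariant
ball, and makes separate contraction estimates on the first interval, the later
intervals and the impulse intervals. We simplify it by one observation:
\emph{the states that trigger the impulses are exactly the prescribed targets}.
If $x(\theta_j)$ is to equal $\zeta_{j-1}$, then the $j$th impulse must be
$\nu_j(\cdot,\zeta_{j-1})$, whatever the control. We therefore build the targets
and the impulses into the space of paths. The fixed point map becomes an
uncontrolled Picard step followed by a linear correction of the endpoint, and
one estimate shows that it is a contraction. The control bounds, the invariant
ball and all estimates of the impulses disappear, together with the hypotheses
they needed.

The steering control and the use of Banach's theorem are classical, and are the
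same as in \cite{KSAD}. Working without an invariant ball is also standard, as
in \cite{ZL}. Our contribution is the restriction to paths through the targets,
of which we know no earlier use for this problem. It is related in spirit to
trajectory controllability \cite{Sh}, where the whole path is prescribed and the
control acts on the whole state space.

Section \ref{pre} fixes the definitions and assumptions. Section \ref{Result}
contains the proof, and Corollary \ref{orig} there is the main theorem of
\cite{KSAD} at full strength. Section \ref{sec4} deals with an
integro-differential equation, and Section \ref{sec5} with an example. No result
of \cite{KSAD} is used.

\section{Preliminaries}\label{pre}

Put $J=[0,b]$, $J_\beta=[-\beta,b]$ and $\gamma=b/\beta$. The intervals of
evolution are $E_j=[\lambda_j,\theta_{j+1}]$ for $j=0,\dots,n$, and $J_1$ is
their union. The Gramian on $E_j$ is the operator
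\[
\Gamma_jz=\int_{\lambda_j}^{\theta_{j+1}}
\T(\theta_{j+1}-\tau)BB^*\T(\theta_{j+1}-\tau)^*z\,d\tau,\qquad z\in\X.
\]
Recall that the adjoint of a $C_0$-semigroup on a Hilbert space is strongly
continuous \cite[Chapter 1, Corollary 10.6]{Pa}.

Let $D$ be the space of piecewise continuous functions $\psi:[-\beta,0]\to\X$
with finitely many jumps, with the seminorm
$\|\psi\|_D=\frac1\beta\int_{-\beta}^0\|\psi(s)\|\,ds$. Let $PC(J;\X)$ be the
space of functions on $J$ that are continuous except at
$\theta_1,\dots,\theta_n$, where they are left continuous and have right limits.
It is a Banach space under the supremum norm. Finally, $PC(J_\beta;\X)$ consists
of the functions on $J_\beta$ that agree with an element of $D$ on $[-\beta,0)$
and with an element of $PC(J;\X)$ on $J$. We put
\[
\|x\|_{PCD}=\frac1\beta\int_{-\beta}^0\|x(s)\|\,ds+\sup_J\|x\|,
\qquad d(x,y)=\sup_J\|x-y\|.
\]
For $x\in PC(J_\beta;\X)$, the map $\tau\mapsto x_\tau$ is continuous from $J$
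to $D$, because translation is continuous in $L^1$. If $x,y\in PC(J_\beta;\X)$
agree on $[-\beta,0)$, then
\begin{equation}\label{hist}
\|x-y\|_{PCD}=d(x,y),\qquad
\|x_\tau-y_\tau\|_D\le\frac1\beta\int_0^b\|x-y\|\le\gamma\,d(x,y)
\quad(\tau\in J).
\end{equation}

\begin{Ass}\label{as}
\leavevmode
\begin{enumerate}
\item[(H1)] $\|\T(\theta)\|\le K$ for $\theta\in J$, and $\|B\|=M$.
\item[(H2)] The map $\eta:J_1\times D\to\X$ is continuous, and
$\|\eta(\theta,\psi)-\eta(\theta,\chi)\|\le K_1\|\psi-\chi\|_D$.
\item[(H3)] For $j=1,\dots,n$ and each fixed $v\in\X$, the function
$\nu_j(\cdot,v):[\theta_j,\lambda_j]\to\X$ is continuous.
\item[(H4)] Each $\Gamma_j$ is invertible, with
$\|\Gamma_j^{-1}\|\le1/\delta^j$ for a constant $\delta^j>0$.
\item[(H5)] The map $\nu:PC(J_\beta;\X)\to\X$ satisfies
$\|\nu(x)-\nu(y)\|\le C_\nu\|x-y\|_{PCD}$.
\end{enumerate}
\end{Ass}

The hypotheses of \cite{KSAD} amount to (H1)--(H5) together with the following
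one, which Theorem \ref{main} does not need.
\begin{enumerate}
\item[(H6)] The maps $\eta,\nu,\nu_1,\dots,\nu_n$ are bounded, and
$\|\nu_j(\theta,v)-\nu_j(\theta,w)\|\le L_{\nu_j}\|v-w\|$.
\end{enumerate}

\begin{definition}\label{mild}
Let $\phi\in D$ and $u\in L^2(J;\U)$. A \emph{mild solution} of \eqref{sys} is a
function $x\in PC(J_\beta;\X)$ that equals $\phi$ on $[-\beta,0)$, equals
$\nu_j(\cdot,x(\theta_j))$ on $(\theta_j,\lambda_j]$ for $j=1,\dots,n$, and
satisfies
\begin{equation}\label{duh}
x(\theta)=\T(\theta-\lambda_j)a_j(x)
+\int_{\lambda_j}^\theta\T(\theta-\tau)\big[Bu(\tau)+\eta(\tau,x_\tau)\big]d\tau,
\qquad\theta\in E_j,
\end{equation}
for $j=0,\dots,n$. Here $a_0(x)=\phi(0)+\nu(x)$, and
$a_j(x)=\nu_j(\lambda_j,x(\theta_j))$ for $j\ge1$.
\end{definition}

As in the proof in \cite{KSAD}, the value at $\theta=0$ is the one given by the
nonlocal condition.

\begin{definition}\label{total}
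The system \eqref{sys} is \emph{totally controllable} on $J$ if, for all
$\phi\in D$ and $\zeta_0,\dots,\zeta_n\in\X$, there are a control
$u\in L^2(J;\U)$ and a corresponding mild solution $x$ with
$x(\theta_{j+1})=\zeta_j$ for $j=0,\dots,n$.
\end{definition}

\section{Total Controllability}\label{Result}

We write $\rho_j=M^2K^2b/\delta^j$. We also put $c_0=C_\nu$ and
$c_1=\dots=c_n=0$.

\begin{theorem}\label{main}
Suppose that \textup{(H1)--(H5)} hold and that
\begin{equation}\label{small}
L:=\max_{0\le j\le n}(1+\rho_j)\,K\,(c_j+K_1\gamma b)<1.
\end{equation}
Then the system \eqref{sys} is totally controllable on $J$.
\end{theorem}

\begin{proof}
Fix $\phi$ and the targets $\zeta_0,\dots,\zeta_n$.

\smallskip\noindent
\textbf{Step 1: Linear steering.} For $z\in\X$ and $\theta\in E_j$, let
\[
u_j^z(\theta)=B^*\T(\theta_{j+1}-\theta)^*\Gamma_j^{-1}z,\qquad
P_j(\theta)z=\int_{\lambda_j}^\theta\T(\theta-\tau)Bu_j^z(\tau)\,d\tau.
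\]
Both are continuous in $\theta$ and linear in $z$. The definition of $\Gamma_j$,
(H1) and (H4) give
\begin{equation}\label{P}
P_j(\lambda_j)=0,\qquad P_j(\theta_{j+1})=I,\qquad\|P_j(\theta)\|\le\rho_j.
\end{equation}

\smallskip\noindent
\textbf{Step 2: Paths through the targets.} Let $\W$ be the set of all
$x\in PC(J_\beta;\X)$ such that $x=\phi$ on $[-\beta,0)$ and
\[
x(\theta_{j+1})=\zeta_j\quad(0\le j\le n),\qquad
x=\nu_j(\cdot,\zeta_{j-1})\ \text{ on }(\theta_j,\lambda_j]\quad(1\le j\le n).
\]
This set is nonempty, by (H3) and linear interpolation on each $E_j$. It is
complete under $d$, since its defining conditions pass to uniform limits. For
$j\ge1$, the map $a_j$ is \emph{constant} on $\W$, with value
$\nu_j(\lambda_j,\zeta_{j-1})$.

For $x\in\W$ and $\theta\in E_j$, define
\begin{align*}
(F_jx)(\theta)&=\T(\theta-\lambda_j)a_j(x)
+\int_{\lambda_j}^\theta\T(\theta-\tau)\eta(\tau,x_\tau)\,d\tau,\\
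(\xi x)(\theta)&=(F_jx)(\theta)
+P_j(\theta)\big[\zeta_j-(F_jx)(\theta_{j+1})\big],
\end{align*}
and put $\xi x=x$ outside $J_1$. The function $\xi x$ is continuous on $E_j$. By
\eqref{P}, it equals $a_j(x)$ at $\lambda_j$ and $\zeta_j$ at $\theta_{j+1}$.
Hence $\xi$ maps $\W$ into $\W$.

\smallskip\noindent
\textbf{Step 3: Contraction.} Let $x,y\in\W$. By \eqref{hist}, (H5) and Step 2,
we have $\|a_j(x)-a_j(y)\|\le c_j\,d(x,y)$ for every $j$. Using \eqref{P}, and
then (H2) and \eqref{hist}, we get
\[
\sup_{E_j}\|\xi x-\xi y\|
\le(1+\rho_j)\sup_{E_j}\|F_jx-F_jy\|
\le(1+\rho_j)\,K\,(c_j+K_1\gamma b)\,d(x,y).
\]
Outside $J_1$ all elements of $\W$ agree. Thus
$d(\xi x,\xi y)\le L\,d(x,y)$, and Banach's theorem gives $x\in\W$ with
$\xi x=x$.

Take $u=u_j^{z_j}$ on $E_j$, where $z_j=\zeta_j-(F_jx)(\theta_{j+1})$, and $u=0$
elsewhere. Then $u\in L^2(J;\U)$, and the equation $x=\xi x$ on $E_j$ is
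\eqref{duh}. The history, the impulse law and the target conditions hold because
$x\in\W$.
\end{proof}

\begin{cor}[{\cite[Theorem 3.1]{KSAD}}]\label{orig}
Suppose that \textup{(H1)--(H6)} hold and that
\begin{equation}\label{LF}
\max\Big\{\max_{1\le j\le n}(1+\rho_j)(KK_1\gamma b+KL_{\nu_j}),\
(1+\rho_0)(KK_1\gamma b+KC_\nu),\ \max_{1\le j\le n}L_{\nu_j}\Big\}<1.
\end{equation}
Then \eqref{sys} is totally controllable on $J$. Moreover, for given $\phi$ and
$u$ there is at most one mild solution.
\end{cor}

\begin{proof}
Condition \eqref{LF} implies \eqref{small}, so Theorem \ref{main} applies. For
uniqueness, subtract the equations of Definition \ref{mild} for two solutions
$x,y$ with the same $\phi$ and $u$. The control cancels, and \eqref{hist} shows
that $d(x,y)$ is at most $d(x,y)$ times the left side of \eqref{LF}. Hence
$x=y$.
\end{proof}

\begin{rem}
Theorem \ref{main} itself makes no claim of uniqueness for a given control. The
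Lipschitz constants of the impulses were used only for that additional
statement.
\end{rem}

\begin{rem}
Let $\ell_j=\theta_{j+1}-\lambda_j$. Since
$\|u_j^z\|_{L^2(E_j;\U)}^2=\langle\Gamma_j^{-1}z,z\rangle\le\|z\|^2/\delta^j$,
the Cauchy--Schwarz inequality gives
$\|P_j(\theta)\|\le MK\sqrt{\ell_j/\delta^j}$. The same proof therefore works
with this number in place of $\rho_j$ in \eqref{small}.
\end{rem}

\section{Total Controllability of an Integro-Differential Equation}\label{sec4}

In \cite[Section 4]{KSAD}, the three steps of the original argument are carried
out a second time for the system
\begin{equation}\label{sys2}
\left\{
\begin{aligned}
x'(\theta)&=Ax(\theta)+Bu(\theta)+\int_0^\theta\kappa(\theta-s)q(s,x_s)\,ds,
  &&\theta\in(\lambda_j,\theta_{j+1}),\ j=0,\dots,n,\\
x(\theta)&=\nu_j(\theta,x(\theta_j^-)),
  &&\theta\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
x(\theta)&=\phi(\theta),&&\theta\in[-\beta,0].
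\end{aligned}
\right.
\end{equation}
The proof above covers it with one substitution.

\begin{Ass}
\leavevmode
\begin{enumerate}
\item[(A1)] The scalar kernel $\kappa$ belongs to $L^1(0,b)$. We put
$\kappa_b=\int_0^b|\kappa(s)|\,ds$.
\item[(A2)] The map $q:J\times D\to\X$ is continuous, or else it is continuous
on $J_1\times D$ and zero elsewhere. It satisfies
$\|q(s,\psi)-q(s,\chi)\|\le L_q\|\psi-\chi\|_D$.
\end{enumerate}
\end{Ass}

Mild solutions and total controllability of \eqref{sys2} are defined as in
Section \ref{pre}, with $\nu=0$ and with $\eta(\tau,x_\tau)$ replaced by
\[
f_x(\tau)=\int_0^\tau\kappa(\tau-s)q(s,x_s)\,ds.
\]

\begin{theorem}\label{integro}
Suppose that \textup{(H1), (H3), (H4), (A1)} and \textup{(A2)} hold and that
\begin{equation}\label{small2}
\max_{0\le j\le n}(1+\rho_j)\,KL_q\kappa_b\gamma b<1.
\end{equation}
Then the system \eqref{sys2} is totally controllable on $J$.
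\end{theorem}

\begin{proof}
The proof of Theorem \ref{main} uses only two properties of $\eta(\tau,x_\tau)$:
it is continuous in $\tau$, and it is Lipschitz in $x\in\W$ with constant
$K_1\gamma$. The function $f_x$ is continuous, being the convolution of an
integrable function with a bounded one. By \eqref{hist}, it satisfies
$\|f_x(\tau)-f_y(\tau)\|\le L_q\kappa_b\gamma\,d(x,y)$ for $x,y\in\W$. So that
proof applies with $K_1=L_q\kappa_b$ and $C_\nu=0$.
\end{proof}

Condition \eqref{small2} is the condition of \cite[Theorem 4.1]{KSAD} with all
terms $L_{\nu_j}$ deleted, so Theorem \ref{integro} contains that result.

\section{Application}\label{sec5}

\begin{Ex}
Consider the following transport equation for a function $z(\theta,h)$ that is
$\pi$-periodic in $h$:
\begin{equation}\label{ex}
\left\{
\begin{aligned}
\partial_\theta z&=\partial_hz+\mu(\theta,h)
+k_0\sin\Big(\frac1\beta\int_{\theta-\beta}^\theta z(s,h)\,ds\Big),
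  &&\theta\in(\lambda_j,\theta_{j+1}),\\
z(\theta,h)&=\theta\,\|z(\theta_j^-,\cdot)\|_{L^2}\,z(\theta_j^-,h),
  &&\theta\in(\theta_j,\lambda_j],\\
z(\theta,h)&=\phi(\theta,h),&&\theta\in[-\beta,0),\\
z(0,h)&=\phi(0,h)+\sum_{i=1}^m\alpha_iz(t_i,h).
\end{aligned}
\right.
\end{equation}
Here $\mu$ is the control, $k_0,\alpha_i\in\mathbb{R}$ and $t_i\in J$.
\end{Ex}

Take $\X=\U=L^2(\mathbb{R}/\pi\mathbb{Z};\mathbb{R})$, $B=I$ and
$\T(\theta)v=v(\cdot+\theta)$. This group is unitary, so $K=M=1$ and
$\Gamma_j=\ell_jI$. Hence (H4) holds with $\delta^j=\ell_j$. Since the sine is
$1$-Lipschitz, (H2) holds with $K_1=|k_0|$. Condition (H5) holds with
$C_\nu=\sum_i|\alpha_i|$, and $\nu_j(\theta,v)=\theta\|v\|v$ satisfies (H3). By
Theorem \ref{main}, the system \eqref{ex} is totally controllable whenever
\[
\max_{0\le j\le n}\Big(1+\frac b{\ell_j}\Big)
\Big(c_j+\frac{|k_0|b^2}{\beta}\Big)<1.
\]
For $n=1$, $\theta_1=1$, $\lambda_1=2$ and $b=\beta=3$, this reads
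$\sum_i|\alpha_i|+3|k_0|<1/4$. The impulses here are neither bounded nor
globally Lipschitz, so (H6) fails.

\begin{rem}
We use periodic boundary conditions because (H4) fails for the truncated shift
on $L^2(0,\pi)$ considered in \cite[Section 5]{KSAD}. For that semigroup,
$\T(\theta)\T(\theta)^*$ is multiplication by the indicator function of
$\{h<\pi-\theta\}$. With $B=I$, the Gramian $\Gamma_j$ is then multiplication by
$\min\{\ell_j,\pi-h\}$, which has no bounded inverse.
\end{rem}

\end{document}
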